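# Optimal Conditioning in Tensor Dynamical Sampling: Quantum Colorings and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a sampling mask and a time horizon and ask how well conditioned recovery can be made by choosing the t-product dynamics. For masks consisting of whole frontal slices, the shortest horizon at which the condition number can equal one is the quantum chromatic number of a circulant graph determined by the mask. For dynamics with commuting Fourier slices it is the ordinary chromatic number.

We then embed quantum 3-coloring of an arbitrary graph into such a mask, without changing the dimension. It follows that perfect conditioning is undecidable, that the number of channels it requires has no computable bound, and that noncommuting slices can shorten the horizon by a power.

Finally, we treat general masks at the critical rate, where samples and unknowns are equal in number. For every constant $C$, no algorithm distinguishes masks for which some dynamics and number of channels make the samples orthonormal from masks for which the condition number always exceeds $C$.

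## 1 Introduction

A sparse array of fixed sensors can often determine a field by watching it evolve. This exchange of space for time is the subject of dynamical sampling [3, 4]. The exchange has a price, because the system linking the initial state to the readings may amplify noise even when its solution is unique.

Chung, Huang and Wang [8] develop the theory for third-order tensors evolving by the t-product,
$$\mathcal X_t=\mathcal A^t*\mathcal X,\qquad \mathcal A\in\mathbb C^{m\times m\times n},\quad \mathcal X\in\mathbb C^{m\times p\times n}.$$
The entries in a fixed mask are read at times $t=0,\dots,T-1$. They group the eigenspaces of the Fourier slices of $\mathcal A$ by shared eigenvalue, and bound the recovery error by a spatial frame factor times a temporal Vandermonde factor. Their results take $\mathcal A$ as given, and so do not say how much ill-conditioning is forced by the mask itself. We ask:

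> Given a mask and a horizon, what is the smallest condition number that t-product dynamics can achieve, and when is it equal to one?

If only uniqueness is required, counting samples gives the full answer. Conditioning behaves very differently, and we study it in three steps.

First, for masks made of frontal slices, we show that a perfectly conditioned operator is a coloring of the frequencies by orthogonal projections. The colors play the role of the aggregated eigenspaces of [8]. Such colorings are known in quantum information as quantum colorings.

Second, we show that every quantum 3-coloring problem arises from a mask. The difficulty is that Galois symmetry makes the graphs of masks very special, so existing hardness results do not apply to them.

Third, we show that the hardness does not depend on asking for exact equality. From any operator with bounded condition number for a suitable mask, we extract a strategy that wins a prescribed nonlocal game with probability bounded below.

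### 1.1 Related work

**Conditioning in dynamical sampling.** The stacked t-product system was introduced in [21], where its ill-conditioning was observed numerically. The stability estimates of [8] require $T$ to be at least the number of distinct eigenvalues. Tight, scalable and Parseval frames of iterates are studied in [1, 2, 7]. Our problem prescribes both the sensors and the translation invariance of the operator, and we know of no earlier treatment of it.

**Quantum colorings.** The quantum chromatic number was studied systematically in [5]. Quantum 3-colorability of general graphs is undecidable by work of Ji [15] and Slofstra [20]. A gapped form follows from $\mathrm{MIP}^*=\mathrm{RE}$ [16]; see [10, 13], and [17] for more colors. Large gaps between quantum and classical chromatic numbers are known for Cayley graphs of Hamming type [6]. We know of no earlier undecidability or separation result for integral circulant graphs, which are the graphs that occur here.

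**Sources of the techniques.** Classical hardness results embed a graph into a Cayley graph along a set with distinct differences [9, 11]. We start from this idea, but the embedding must survive Galois symmetry and noncommuting projections. One step is an operator form of the equality case in Lovász's bound for Kneser graphs [19]. Our layering of masks resembles the stacking of tiling equations in [12].

### 1.2 Contributions

- Theorem 3.2 characterizes perfect conditioning for frontal-slice masks among all t-product operators, diagonalizable or not.
- Theorem 4.1 embeds quantum 3-coloring into this problem. Corollary 4.2 deduces undecidability, including that of the quantum chromatic number of integral circulant graphs.
- Theorem 4.3 gives a polynomial advantage of noncommuting over commuting Fourier slices.
- Theorem 5.1 shows that the optimal condition number cannot be approximated within any constant factor, even at the critical rate.

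### 1.3 Organization

Section 2 fixes notation and states the results we quote. Sections 3, 4 and 5 contain the characterization, the embedding and the inapproximability theorem. Section 6 concludes, and the proofs are collected in Section 7.

## 2 Preliminaries and notation

| Notation | Description |
|---|---|
| $m,\ n,\ T$ | number of rows, number of frontal slices, horizon |
| $\mathbf M,\ A_s$ | $\operatorname{bcirc}(\mathcal A)$ and the Fourier slices of $\mathcal A$ |
| $\Omega,\ \Omega^{(k)}$ | a mask and its $k$-channel version |
| $\mathbf O,\ \kappa$ | the stacked matrix and its condition number |
| $\Gamma_K$ | the circulant graph of $K\subset\mathbb Z_n$ |
| $\chi,\ \chi_q$ | chromatic and quantum chromatic number |
| $\omega_n$ | $e^{2\pi i/n}$ |

Throughout, "projection" means orthogonal projection.

### 2.1 The stacked system

Lateral slices evolve independently, so we take $p=1$. We index the third mode by $\mathbb Z_n$ and regard a state as a vector in $\ell^2(\mathbb Z_n;\mathbb C^m)$. The tensor $\mathcal A$ acts by $\mathbf M=\operatorname{bcirc}(\mathcal A)$ [18]. Operators of this form are exactly those that commute with translations of $\mathbb Z_n$. The unitary DFT turns $\mathbf M$ into $\bigoplus_{s\in\mathbb Z_n}A_s$.

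For a mask $\Omega\subset[m]\times\mathbb Z_n$, let $\mathbf S_\Omega$ be restriction to $\Omega$, and put
$$\mathbf O=\big(\mathbf S_\Omega\mathbf M^t\big)_{t=0}^{T-1},\qquad \kappa=\sigma_{\max}(\mathbf O)/\sigma_{\min}(\mathbf O),$$
with $\kappa=\infty$ if $\mathbf O$ is not injective. The matrix $M_j(T)$ of [8] has the same condition number. We call $\mathcal A$ *perfect* for $(\Omega,T)$ if $\kappa=1$.

The *$k$-channel version* $\Omega^{(k)}\subset[km]\times\mathbb Z_n$ replaces each row by $k$ identically sampled rows. Thus each site carries $k$ quantities, and a sensor reads all of them. We write $\kappa_*(\Omega,T)$ for the infimum of $\kappa$ over all $k$ and all operators for $\Omega^{(k)}$.

Separating real and imaginary parts doubles the number of channels and preserves $\kappa$. Hence every statement below that quantifies over the number of channels also holds for real tensors.

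### 2.2 Quantum colorings and games

A *quantum $T$-coloring in dimension $m$* of a graph is a family of projections $Q_{v,c}$ on $\mathbb C^m$, indexed by vertices $v$ and $T$ colors $c$, such that
$$\sum_cQ_{v,c}=I\ \text{ for every }v,\qquad Q_{u,c}Q_{v,c}=0\ \text{ for adjacent }u,v.$$
Dimension one gives ordinary colorings. The least $T$ that is possible in some finite dimension is $\chi_q$.

In the *3-coloring game* of a graph $G$, two players receive a uniformly random ordered pair $(u,v)$ of equal or adjacent vertices. They answer $a,b\in\mathbb Z_3$ and win if $a=b$ holds exactly when $u=v$. For any game $\mathfrak G$, let $\operatorname{val}^*(\mathfrak G)$ be the supremum of the winning probability over finite-dimensional entangled strategies. Let $\mathfrak G^\ell$ be its $\ell$-fold parallel repetition.

**Theorem 2.1** ([16] combined with [13, Theorems 4.5 and 4.6]; see also [10]). *From a Turing machine one can compute a finite graph $G$ with the following property. If the machine halts, then $\chi_q(G)\le3$. Otherwise the 3-coloring game of $G$ has $\operatorname{val}^*<1$, and in particular $\chi_q(G)>3$.*

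**Theorem 2.2** (Yuen [22]). *If $\operatorname{val}^*(\mathfrak G)<1$, then $\operatorname{val}^*(\mathfrak G^\ell)\to0$ as $\ell\to\infty$.*

## 3 Perfect conditioning: necessary and sufficient conditions

We first settle uniqueness, which is a direct consequence of the Rado–Horn theorem.

**Proposition 3.1.** *Some $\mathcal A$ makes $\mathbf O$ injective if and only if $T|\Omega|\ge mn$.*

Now consider masks $[m]\times K$ with $\varnothing\ne K\subsetneq\mathbb Z_n$. Put $\widehat{1_K}(r)=\sum_{x\in K}\omega_n^{-rx}$. Let $\Gamma_K$ be the graph on $\mathbb Z_n$ in which distinct frequencies $s,s'$ are adjacent when $\widehat{1_K}(s-s')\neq0$. Its edges are the pairs of frequencies that the mask aliases.

**Theorem 3.2.** *Let $\varnothing\ne K\subsetneq\mathbb Z_n$ and $\Omega=[m]\times K$.*

1. *A perfect operator for $(\Omega,T)$ exists if and only if $\Gamma_K$ has a quantum $T$-coloring in dimension $m$.*
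2. *Every perfect operator has unitary Fourier slices.*
3. *A perfect operator with pairwise commuting Fourier slices exists if and only if $\chi(\Gamma_K)\le T$.*

The shortest perfect horizon over all $m$ is therefore $\chi_q(\Gamma_K)$. The commuting case includes all two-dimensional convolutions, and hence the DFT-eigenbasis model of [8].

A coloring yields the operator $A_s=\sum_c\omega_T^{\,c}Q_{s,c}$. Its Vandermonde matrix has orthogonal columns, and each of its aggregated eigenspaces is sensed by a tight frame. Both stability factors of [8] are then perfectly conditioned.

**Example 3.3.** If $K=d\mathbb Z_n$ with $d\mid n$ and $d>1$, then $\Gamma_K$ is a disjoint union of $d$-cliques. The shortest perfect horizon is $d=n/|K|$, which matches the counting bound. If $n$ is prime, then $\Gamma_K$ is complete for every $K$. The shortest perfect horizon is then $n$, even when only one frontal slice is missing.

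## 4 Universality of frontal-slice masks

By Galois conjugation, the connection set of $\Gamma_K$ is invariant under multiplication by the units of $\mathbb Z_n$. Circulant graphs with this property are called *integral*. Adjacency in them depends only on $\gcd(s-s',n)$. Despite this symmetry, they encode every quantum 3-coloring problem.

**Theorem 4.1.** *From a finite graph $G$ one can compute $n$, a set $\varnothing\ne K\subsetneq\mathbb Z_n$ and a horizon $T$ with the following property. For every $m\ge1$, a perfect operator for $([m]\times K,T)$ exists if and only if $G$ has a quantum 3-coloring in dimension $m$.*

**Corollary 4.2.**

1. *No algorithm decides, given $(n,K,T)$, whether a perfect operator exists for some $m$.*
2. *The least such $m$, when it exists, is not bounded by any computable function of $(n,T)$.*
3. *The quantum chromatic number of integral circulant graphs is not computable.*

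The same construction shows that tensor dynamics can do more than independent scalar convolutions.

**Theorem 4.3.** *There is an absolute constant $\varepsilon>0$ for which there are triples $(n,K,T)$, with $T$ arbitrarily large, satisfying both of the following.*

1. *For some $m$, a perfect operator for $([m]\times K,T)$ exists.*
2. *For every $m$, a perfect operator for $[m]\times K$ with commuting Fourier slices requires a horizon of at least $T^{1+\varepsilon}$.*

## 5 Approximate conditioning at the critical rate

The masks of Section 4 are oversampled, and the results there concern the exact equation $\kappa=1$. For general masks both restrictions can be removed. By Proposition 3.1, $\kappa_*(\Omega,T)$ is finite whenever $T|\Omega|=mn$.

**Theorem 5.1.** *Fix an integer $C\ge1$. No algorithm, given $\Omega\subset[m]\times\mathbb Z_n$ and $T$ with $T|\Omega|=mn$, distinguishes between the following two cases.*

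1. *For some $k$ and some operator, the stacked matrix of $\Omega^{(k)}$ is unitary.*
2. *For every $k$ and every operator, the stacked matrix of $\Omega^{(k)}$ has $\kappa>C$.*

*In particular, no algorithm approximates $\kappa_*(\Omega,T)$ within a constant factor.*

## 6 Conclusion

Whether a mask allows unique recovery under some t-product dynamics depends only on its size. Whether it allows well-conditioned recovery depends on the existence of noncommuting projections, and cannot be decided in general.

The undecidability comes from the unbounded number of channels. For a fixed tensor size the problem is semialgebraic and hence decidable. Our masks are large and specially built, and the exponent in Theorem 4.3 is very small. Determining $\kappa_*$ for Bernoulli masks and finding the largest possible separation remain open.

## 7 Proofs of the main results

### 7.1 Proof of Proposition 3.1

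Necessity follows by counting rows. For sufficiency, identify $[m]$ with $\mathbb Z_m$ and restrict the normalized characters of $\mathbb Z_m\times\mathbb Z_n$ to $\Omega$. Their Gram matrix is a projection with constant diagonal $|\Omega|/mn\ge1/T$. The rank of a principal submatrix is at least its trace, so any $j$ restricted characters span at least $j/T$ dimensions.

By the Rado–Horn theorem [14], this condition allows the characters to be split into $T$ classes, each linearly independent on $\Omega$. Let $\mathbf M$ act on class $c$ as $\omega_T^{\,c}$, and decompose $\xi=\sum_c\xi_c$ accordingly. If $\mathbf O\xi=0$, then a DFT in time gives $\mathbf S_\Omega\xi_c=0$ for every $c$. Hence $\xi=0$. ∎

### 7.2 Proof of Theorem 3.2

In the Fourier domain, the $(s,s')$ block of $\mathbf O^*\mathbf O$ is
$$\frac1n\,\widehat{1_K}(s-s')\sum_{t<T}A_s^{*t}A_{s'}^t .$$
Thus $\mathcal A$ is perfect if and only if, for some $\beta>0$,
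$$\sum_{t<T}A_s^{*t}A_s^t=\beta I\ \text{ for all }s,\qquad \sum_{t<T}A_s^{*t}A_{s'}^t=0\ \text{ for adjacent }s,s'. \tag{1}$$

Given a quantum coloring, set $A_s=\sum_c\omega_T^{\,c}Q_{s,c}$. Then $\sum_{t<T}A_s^{*t}A_{s'}^t=T\sum_cQ_{s,c}Q_{s',c}$, so (1) holds. An ordinary coloring gives scalar slices in this way.

Conversely, assume (1). Since $1_K$ is not constant, $\Gamma_K$ has an edge, and therefore $T\ge2$. Testing the first equation on eigenvectors shows that all eigenvalues of all slices have the same modulus $r$, determined by $\sum_{t<T}r^{2t}=\beta$. Taking traces gives
$$\sum_{t<T}\|A_s^t\|_F^2=m\sum_{t<T}r^{2t}.$$
Schur's inequality gives $\|A_s^t\|_F^2\ge mr^{2t}$ for each $t$. Equality must hold at $t=1$, so $A_s$ is normal.

Write its spectral decomposition as $A_s=\sum_\lambda\lambda P_{\lambda,s}$. For adjacent $s,s'$, the second equation in (1) gives
$$\Big(\sum_{t<T}(\bar\lambda\mu)^t\Big)P_{\lambda,s}P_{\mu,s'}=0 .$$
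So $P_{\lambda,s}P_{\mu,s'}=0$ unless $\bar\lambda\mu$ is a $T$th root of unity other than $1$. These products sum to $I$, so one of them is nonzero. Hence $r=1$, which proves part 2.

Divide the unit circle into $T$ half-open arcs of equal length. Let $Q_{s,c}$ be the spectral projection of $A_s$ for arc $c$. The ratio of two points in one arc is never a $T$th root of unity other than $1$. Thus the $Q_{s,c}$ form a quantum coloring, which proves part 1.

If the slices commute, so do all the $Q_{s,c}$. A common eigenvector then gives an ordinary coloring, which proves part 3. ∎

### 7.3 Proof of Theorem 4.1

We first embed $G$ into an integral circulant graph $X$, and then pass from $X$ to a mask.

**The graph $X$.** Add isolated vertices so that $G$ has $h$ vertices, where $h\ge4$ is a power of two. Put $N=2h$. Call $u$ and $u'=u+h$ *twins* in $\mathbb Z_N$, and identify the vertices of $G$ with the twin pairs $\bar u=\{u,u'\}$.

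Choose distinct primes $p_u\ge5$ for $u\in\mathbb Z_N$, and set
$$W=\prod_{u\in\mathbb Z_N}\mathbb Z_{p_u},\qquad \mathbb G=\mathbb Z_N\times\mathbb Z_3\times W,\qquad T_0=3|W| .$$
The group $\mathbb G$ is cyclic of order $n_0=NT_0$. Write $e_u$ for the coordinate vectors of $W$.

For $u\ne v$, call $(d,b,w)\in\mathbb G$ *admissible of type $\{u,v\}$* if:

- (A1) the support of $w$ is $\{u,v\}$;
- (A2) $d$ and $u-v$ have the same order in $\mathbb Z_N$;
- (A3) $b=0$ if $\bar u=\bar v$, and $b\ne0$ if $\bar u$ and $\bar v$ are adjacent in $G$.

Distinct $x,y\in\mathbb G$ are adjacent in $X$ *unless* $x-y$ is admissible. The three conditions are invariant under units, so $X$ is integral. By (A2), each fiber $F_d=\{d\}\times\mathbb Z_3\times W$ is a clique of size $T_0$. We write $b(x)$ for the $\mathbb Z_3$-coordinate of $x$.

**Lemma 7.1.** *For every $m$, the following are equivalent.*

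- (a) *$G$ has a quantum 3-coloring in dimension $m$.*
- (b) *$X$ has a quantum $T_0$-coloring in dimension $m$.*
- (c) *There are projections $(E_x)_{x\in\mathbb G}$ on $\mathbb C^m$ such that $E_xE_y=0$ for adjacent $x,y$ and $\sum_{x\in F_d}E_x=I$ for every $d$.*

*Proof.* (a)⇒(b). Let $Q_{\bar u,b}$ color $G$, and use $\mathbb Z_3\times W$ as the set of colors for $X$. At $x=(u,b,w)$, assign $Q_{\bar u,b-a}$ to the color $(a,w-e_u)$ for each $a\in\mathbb Z_3$. Assign zero to all other colors.

Suppose that $x$ and $y=(v,\tilde b,\tilde w)$ have nonorthogonal projections for a common color. Then $w-\tilde w=e_u-e_v$, and $Q_{\bar u,b-a}Q_{\bar v,\tilde b-a}\ne0$ for some $a$. If $u=v$, this forces $x=y$. Otherwise $x-y$ is admissible of type $\{u,v\}$. In neither case are $x$ and $y$ adjacent.

(b)⇒(c). For each color, the projections on a clique sum to at most $I$. If the size of the clique equals the number of colors, summing over the colors shows that equality holds. Let $E_x$ be the projection of one fixed color.

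(c)⇒(a). For $x\in\mathbb G$ and a pair $f\subset\mathbb Z_N$, define
$$Z_{x,f}=\sum_{z:\ z-x\text{ admissible of type }f}E_z,\qquad Y_{x,f}=Z_{x,f}E_x .$$

Any two distinct points $z,\tilde z$ in this sum are adjacent. Indeed, if $z-\tilde z$ were admissible, its type would be $f$. But in a cyclic 2-group, the difference of two nonzero elements of equal order has smaller order, which contradicts (A2). Hence $Z_{x,f}$ is a projection.

Let $D$ be the support of the $W$-component of $y-x$. For every $z$ in the sum, the $W$-support of $z-y$ contains the symmetric difference $f\triangle D$. Therefore
$$E_yZ_{x,f}=0\quad\text{whenever }|f\triangle D|\ge3. \tag{2}$$
In particular, $Z_{x,f}Z_{x,g}=0$ for disjoint pairs $f,g$.

*Step 1: a linear relation.* Fix $x$ and omit it from the notation. Since $\sum_zE_z=NI$, we have
$$\sum_fY_f=(N-1)E,\qquad \sum_fY_f^*Y_f=(N-1)E .$$
Also $Y_f^*Y_g=0$ for disjoint $f,g$. Put $\Sigma_u=\sum_{f\ni u}Y_f$. Then $\sum_u\Sigma_u=2(N-1)E$, and
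$$\sum_u\Sigma_u^*\Sigma_u=\sum_{f,g}|f\cap g|\,Y_f^*Y_g=(N-1)^2E+(N-1)E=N(N-1)E .$$
For $R_u=(\Sigma_u-E)/(N-2)$, these identities give
$$\sum_uR_u=E,\qquad \sum_u\Sigma_u^*R_u=(N-1)E,\qquad \sum_uR_u^*R_u=E .$$
Summing over unordered pairs, we obtain
$$\sum Y_{uv}^*(R_u+R_v)=(N-1)E,\qquad \sum(R_u+R_v)^*(R_u+R_v)=(N-2)E+E=(N-1)E .$$
Hence $\sum(Y_{uv}-R_u-R_v)^*(Y_{uv}-R_u-R_v)=0$, and so $Y_{uv}=R_u+R_v$. For distinct $a_1,a_2\notin\bar u$, it follows that
$$Y_{x,\bar u}=Y_{x,\{u,a_1\}}+Y_{x,\{u',a_2\}}-Y_{x,\{a_1,a_2\}}. \tag{3}$$

*Step 2: splitting $E_x$ among the vertices of $G$.* Let $x\in F_d$, and put $\Pi_{x,\bar u}=Y_{x,\bar u}$. An admissible element has first coordinate $h$ exactly when its type is a twin pair. The projections on $F_{d+h}$ sum to $I$, so
$$\sum_{\bar u}\Pi_{x,\bar u}=E_x. \tag{4}$$

We claim that $E_y\Pi_{x,\bar u}=0$ for every $y\in F_d\setminus\{x\}$. Suppose not. Then there is $z\in F_{d+h}$ such that $z-x$ is admissible of type $\bar u$ and $z-y$ is admissible of some twin type $\bar v$. By (A3), $b(x)=b(z)=b(y)$. Hence the $W$-support $D$ of $y-x$ is nonempty. There are two cases.

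- If $\bar v=\bar u$, then $D\subset\bar u$. By (2), $E_y\Pi_{x,\bar a}=0$ for every twin pair $\bar a\ne\bar u$. Then (4) gives $E_y\Pi_{x,\bar u}=E_yE_x=0$.
- If $\bar v\ne\bar u$, then $D=\bar u\cup\bar v$. Choose $a_1,a_2\notin D$ in (3). By (2), $E_y$ annihilates all three terms.

Both cases are contradictory, so the claim holds.

Summing over $F_d$ now gives $Z_{x,\bar u}E_x=E_xZ_{x,\bar u}E_x$. Thus $Z_{x,\bar u}$ and $E_x$ commute, and $\Pi_{x,\bar u}$ is a projection below both. For fixed $x$, the projections in (4) are mutually orthogonal. Moreover, by (2),
$$z\ne x\ \text{ and }\ E_z\Pi_{x,\bar u}\ne0\quad\Longrightarrow\quad z-x\text{ is admissible and its type meets }\bar u. \tag{5}$$

*Step 3: assembling the coloring.* Let $F=F_0\cup\dots\cup F_{h-1}$. We claim that $\Pi_{y,\bar u}\Pi_{x,\bar u}=0$ for distinct $x,y\in F$.

Suppose not. By (5), $y-x$ is admissible of some type $\{u,v\}$ with $u\in\bar u$. The first coordinate of $y-x$ is not $h$, so $v\notin\bar u$. Apply (3) with $a_1,a_2\notin\bar u\cup\{v\}$. By (2), $E_y$ annihilates the last two terms.

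For the first term, let $z-x$ be admissible of type $\{u,a_1\}$. The $W$-support of $z-y$ contains $\{a_1,v\}$. So $z\neq y$, and $z-y$ is either inadmissible or of type $\{a_1,v\}$, which misses $\bar u$. By (5), $\Pi_{y,\bar u}E_z=0$. Thus $\Pi_{y,\bar u}$ annihilates all three terms of (3), a contradiction.

Each of the $h$ operators $\sum_{x\in F}\Pi_{x,\bar u}$ is therefore a projection. By (4) they sum to $hI$, so each equals $I$. Define
$$Q_{\bar u,b}=\sum_{x\in F,\ b(x)=b}\Pi_{x,\bar u}.$$
These are projections with $\sum_bQ_{\bar u,b}=I$.

Let $\bar u,\bar v$ be adjacent in $G$, and suppose that $\Pi_{y,\bar v}\Pi_{x,\bar u}\ne0$. Then $x\ne y$. By (5), $y-x$ is admissible and its type meets both $\bar u$ and $\bar v$. Now (A3) gives $b(x)\ne b(y)$. Hence $Q_{\bar v,b}Q_{\bar u,b}=0$. ∎

The *join* of $q$ copies of a graph is their disjoint union together with all edges between different copies.

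**Lemma 7.2.** *Let $X$ be an integral circulant graph on $\mathbb Z_{n_0}$, and let $q>2n_0$ be prime. One can compute a set $\varnothing\ne K\subsetneq\mathbb Z_{n_0q}$ such that $\Gamma_K$ is isomorphic to the join of $q$ copies of $X$.*

*Proof.* Let $S$ be the connection set of $X$, and put
$$\phi(x)=n_0+\sum_{r\in S}\omega_{n_0}^{rx}.$$
Each value of $\phi$ is a Galois-invariant algebraic integer, and hence an integer. Also $1\le\phi<2n_0$. For $s\ne0$, we have $\widehat\phi(s)\ne0$ exactly when $s\in S$.

Put $K_0=\{0\}$ and $K_j=\{x:\phi(x)-1_{\{0\}}(x)\ge j\}$ for $1\le j<q$. Then $\sum_j1_{K_j}=\phi$ and $K_{q-1}=\varnothing$. In $\mathbb Z_{n_0}\times\mathbb Z_q\cong\mathbb Z_{n_0q}$, let $K=\bigcup_jK_j\times\{j\}$. Its Fourier transform is
$$\widehat{1_K}(s,l)=\sum_{j=0}^{q-2}\widehat{1_{K_j}}(s)\,\omega_q^{-jl}.$$

For $l=0$ this equals $\widehat\phi(s)$. For $l\ne0$ it is the value at a primitive $q$th root of unity of a polynomial over $\mathbb Q(\omega_{n_0})$ with degree at most $q-2$ and constant term $1$. That root has degree $q-1$ over $\mathbb Q(\omega_{n_0})$, so the value is nonzero. ∎

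**Completion of the proof.** Apply Lemma 7.2 to the graph $X$ built from $G$, and set $T=qT_0$.

Suppose that $G$ has a quantum 3-coloring in dimension $m$. By Lemma 7.1, we can color the $q$ copies of $X$ with disjoint sets of $T_0$ colors. This is a quantum $T$-coloring of $\Gamma_K$ in dimension $m$.

Conversely, take such a coloring of $\Gamma_K$ and fix a color. Let $E_x$ be the sum of its projections at the $q$ copies of $x$. These copies form a clique, so $E_x$ is a projection, and $E_xE_y=0$ for adjacent $x,y$. The $q$ copies of $F_d$ form a clique of size $T$, so $\sum_{x\in F_d}E_x=I$. Thus condition (c) of Lemma 7.1 holds.

Theorem 3.2 now gives the stated equivalence. ∎

### 7.4 Proof of Corollary 4.2

Part 1 follows from Theorems 2.1 and 4.1. Part 3 then follows from Theorem 3.2, because $\Gamma_K$ is integral.

For fixed $m$, the existence of a quantum $T$-coloring is the solvability of finitely many real polynomial equations with integer coefficients. This is decidable by Tarski's theorem. A computable bound on $m$ would therefore contradict part 1. ∎

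### 7.5 Proof of Theorem 4.3

Fix a graph $G$ with $\chi_q(G)\le3<\chi(G)$. Such a graph exists, since otherwise Theorem 2.1 would decide the halting problem. Let $X$, with connection set $S\subset\mathbb Z_{n_0}$, be the graph of Section 7.3. It has a quantum $T_0$-coloring.

An independent set of size $N$ in $X$ would meet every fiber exactly once. It would give condition (c) of Lemma 7.1 with $m=1$, and hence a 3-coloring of $G$. So independent sets in $X$ have size at most $N-1$.

Let $X_\ell$ be the circulant graph on $\mathbb Z_{n_0^\ell}$ whose connection set consists of the elements $n_0^jr$ with $0\le j<\ell$ and $r\bmod n_0\in S$. This graph is integral. Two residues are adjacent exactly when their lowest differing base-$n_0$ digits are adjacent in $X$.

Tensor products over the digits give a quantum $T_0^\ell$-coloring of $X_\ell$. By induction on $\ell$, its independent sets have size at most $(N-1)^\ell$.

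Apply Lemma 7.2 to $X_\ell$, with a prime $q\in(2n_0^\ell,4n_0^\ell)$, and put $T=qT_0^\ell\le(4n_0^2)^\ell$. Then $\chi_q(\Gamma_K)\le T$. An independent set in a join lies in a single copy, so
$$\chi(\Gamma_K)\ge\frac{qn_0^\ell}{(N-1)^\ell}=T\Big(\frac N{N-1}\Big)^\ell\ge T^{1+\varepsilon},\qquad \varepsilon=\frac{\log\big(N/(N-1)\big)}{\log(4n_0^2)} .$$
Theorem 3.2 completes the proof. ∎

### 7.6 Proof of Theorem 5.1

Consider a finite game $\mathfrak G$ in which both players have the same question set and the same $c$ answers. A *test* is a triple $(u,v,b)$, where $(u,v)$ is a question pair of positive probability and $b$ is an answer of the second player. We assume that for each test, at least one answer $a$ of the first player wins.

A *balanced solution of rank $k$* is a family of rank-$k$ projections $Q_{u,a}$ on $\mathbb C^{ck}$ such that $\sum_aQ_{u,a}=I$ for every $u$, and $Q_{u,a}Q_{v,b}=0$ whenever $a$ loses the test $(u,v,b)$.

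**Lemma 7.3.** *From $\mathfrak G$ and $C$ one can compute a mask $\Omega\subset[m]\times\mathbb Z_n$ and a horizon $T$, with $T|\Omega|=mn$, such that:*

1. *if $\mathfrak G$ has a balanced solution of rank $k$, then some operator makes the stacked matrix of $\Omega^{(k)}$ unitary;*
2. *if $\kappa\le C$ for some $k$ and some operator, then $\operatorname{val}^*(\mathfrak G)\ge(3C)^{-8}$.*

*Proof.* **The mask.** The rows come in groups of $c$. For each question $u$ there are two groups, $\{\alpha(u,a)\}_a$ and $\{\beta(u,b)\}_b$. For each test there is one spare group. Let $T$ be the number of groups, so that $m=cT$.

We single out a family $\mathcal P$ of $c$-element sets of rows, called *patterns*. Every $\alpha$-group and every $\beta$-group is a pattern. Each test $(u,v,b)$ also has a pattern. It consists of $\beta(v,b)$, the rows $\alpha(u,a)$ for which $a$ loses the test, and enough rows of its spare group to reach size $c$.

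Put
$$\rho=32C^4,\qquad H=\{2^j:0\le j<\rho|\mathcal P|\},\qquad n=64C^2\,2^{|H|}.$$
The differences $x-y$, for distinct $x,y\in H$, are all distinct modulo $n$. The density $\theta=|H|/n$ is at most $1/(64C^2)$.

Split $H$ into sets $H_\gamma$ of size $\rho$, one for each $\gamma\in\mathcal P$, and fix a pattern $\gamma_0$. Set $\gamma(x)=\gamma$ on $H_\gamma$ and $\gamma(x)=\gamma_0$ outside $H$. The mask is
$$\Omega=\{(i,x):i\in\gamma(x)\}.$$
It has $cn$ elements, so $T|\Omega|=mn$.

**Part 1.** For $i=\alpha(u,a)$ or $i=\beta(u,a)$, let $J_i:\mathbb C^k\to\mathbb C^{ck}$ be an isometry onto the range of $Q_{u,a}$. Within a test pattern, these ranges are mutually orthogonal. Choose isometries for the spare rows in the pattern so as to complete an orthogonal decomposition of $\mathbb C^{ck}$. Then choose the remaining ones so that the spare group also gives such a decomposition. Thus $\sum_{i\in\gamma}J_iJ_i^*=I$ for every group and every pattern $\gamma$.

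Index the groups by $g\in\mathbb Z_T$, and let $U_g$ be the unitary matrix $[J_i]_{i\in g}$. Define a matrix $A$ on $\mathbb C^{km}$ by
$$(A\xi)_{g+1}=U_{g+1}^*U_g\,\xi_g .$$
For a row $i$ in group $g$, we have $(A^t\xi)_i=J_i^*U_{g-t}\xi_{g-t}$. Hence, for every pattern $\gamma$,
$$\sum_{t<T}\sum_{i\in\gamma}\|(A^t\xi)_i\|^2=\sum_{g}\sum_{i\in\gamma}\|J_i^*U_g\xi_g\|^2=\|\xi\|^2 .$$
Let $\mathbf M$ apply $A$ to each frontal slice. Then $\mathbf O$ is a square isometry.

**Part 2.** Put $d=km$ and $\mathcal H=\ell^2(\mathbb Z_n;\mathbb C^d)$. For a row $i$, let $\mathbf O_i$ record its $kT=d/c$ readings at every position of $\mathbb Z_n$, sampled or not. For a pattern $\gamma$, the stack $\mathbf O_\gamma=(\mathbf O_i)_{i\in\gamma}$ maps $\mathcal H$ to itself and commutes with translations. After reordering its rows, $\mathbf O$ is the operator on $\mathcal H$ given by
$$(\mathbf O\xi)(x)=(\mathbf O_{\gamma(x)}\xi)(x).$$
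Multiply all these operators by a common scalar so that the singular values of $\mathbf O$ lie in $[1,C]$.

*Step 1: the background is well conditioned.* Let $\mathbf B=\mathbf O_{\gamma_0}$, so that $1_{H^c}\mathbf O=1_{H^c}\mathbf B$. By averaging, every vector has a translate with at most a fraction $\theta$ of its squared norm on $H$.

Translating $\xi$ so that this holds for $\mathbf B\xi$ gives $(1-\theta)\|\mathbf B\xi\|^2\le C^2\|\xi\|^2$. Hence $\|\mathbf B\|\le2C$. Translating $\eta$ in the same way gives
$$\|\mathbf B^*\eta\|\ge\|\mathbf O^*1_{H^c}\eta\|-\|\mathbf B\|\,\|1_H\eta\|\ge\big(\sqrt{1-\theta}-2C\sqrt\theta\big)\|\eta\|\ge\tfrac12\|\eta\| .$$
Here we used that $\mathbf O$ is square. It follows that $\mathbf N=\mathbf O\mathbf B^{-1}$ has singular values in $[1/(2C),2C]$.

*Step 2: removing the translations.* Since $1_{H^c}\mathbf N=1_{H^c}$, the vectors supported on $H$ form an invariant subspace of $\mathbf N$. The restriction $\mathbf N_H$ is a square matrix whose singular values lie in the same interval.

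Each $\mathbf O_i\mathbf B^{-1}$ is a convolution with some kernel $\Phi_i(z)$. Let $\Phi_\gamma(z)$ be the $d\times d$ stack of these kernels over $i\in\gamma$. The $(x,y)$ block of $\mathbf N$ is $\Phi_{\gamma(x)}(x-y)$. For $x\in H_\gamma$, the diagonal blocks of $\mathbf N\mathbf N^*$ and $\mathbf N_H\mathbf N_H^*$ give
$$\sum_{z\in\mathbb Z_n}\Phi_\gamma(z)\Phi_\gamma(z)^*\preceq4C^2I,\qquad \sum_{y\in H}\Phi_\gamma(x-y)\Phi_\gamma(x-y)^*\succeq\frac{I}{4C^2}.$$

Write $V_i=\Phi_i(0)$ and $V_\gamma=\Phi_\gamma(0)$. Sum the second inequality over $x\in H_\gamma$. Each nonzero difference occurs at most once, so the first inequality gives
$$\rho\,V_\gamma V_\gamma^*+4C^2I\succeq\frac{\rho}{4C^2}I .$$
Hence $V_\gamma V_\gamma^*\succeq I/(8C^2)$. With $L=3C$, every $V_\gamma$ has singular values in $[1/L,L]$.

*Step 3: a strategy.* Let $V_u$ be the matrix $V_\gamma$ of the $\alpha$-group of $u$. Split its inverse into column blocks as $V_u^{-1}=[Y_{u,a}]_a$. Define
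$$\mathsf A_{u,a}=L^{-2}\,Y_{u,a}Y_{u,a}^*,\qquad \mathsf B_{v,b}=L^{-2}\,V_{\beta(v,b)}^*V_{\beta(v,b)} .$$
These matrices are positive semidefinite, with $\sum_a\mathsf A_{u,a}\preceq I$ and $\sum_b\mathsf B_{v,b}\preceq I$. Complete them to measurements by adding the remainder to one answer. Let the players share a maximally entangled state, with the second player using transposes. The answers $(a,b)$ then have probability at least
$$\frac1d\operatorname{tr}(\mathsf A_{u,a}\mathsf B_{v,b})=\frac{1}{dL^4}\,\|V_{\beta(v,b)}Y_{u,a}\|_F^2 .$$

Let $\gamma$ be the pattern of a test $(u,v,b)$. The square matrix $V_\gamma V_u^{-1}$ has smallest singular value at least $L^{-2}$. So each of its rows is at distance at least $L^{-2}$ from the span of the others.

Its rows include the coordinate vectors of all columns belonging to losing answers $a$. They also include the $d/c$ rows of $V_{\beta(v,b)}V_u^{-1}$. Each of the latter therefore has norm at least $L^{-2}$ on the columns of the winning answers. Thus
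$$\sum_{a\text{ wins }(u,v,b)}\|V_{\beta(v,b)}Y_{u,a}\|_F^2\ge\frac{d}{cL^4}.$$
Summing over the $c$ answers $b$ shows that every question pair is won with probability at least $L^{-8}$. ∎

**Completion of the proof.** Given a Turing machine, let $G$ be the graph of Theorem 2.1 and let $\mathfrak G$ be its 3-coloring game. Every test of $\mathfrak G^\ell$ has a winning answer. Apply Lemma 7.3 to $\mathfrak G^\ell$ for $\ell=1,2,\dots$, obtaining instances $(\Omega_\ell,T_\ell)$.

If the machine halts, $G$ has a quantum 3-coloring $Q_{u,a}$. The projections $\bigoplus_{j\in\mathbb Z_3}Q_{u,a+j}$ form a balanced solution of $\mathfrak G$, and their tensor products form balanced solutions of $\mathfrak G^\ell$. So every instance is in case 1 of the theorem.

If the machine does not halt, Theorems 2.1 and 2.2 give $\operatorname{val}^*(\mathfrak G^\ell)<(3C)^{-8}$ for all large $\ell$. These instances are in case 2.

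Suppose that an algorithm distinguished the two cases, and run it on all the instances in parallel. It would report case 2 on some instance exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false.

Finally, an approximation of $\kappa_*$ within a factor $\lambda$ would distinguish the two cases for any $C>\lambda^2$. ∎
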